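# A sharp two-sided estimate for the enlargement of a sum of monotone operators

Claude

*Autonomous unpublished manuscript*

**Abstract**

The sum formula for $\varepsilon$-subdifferentials is false for the Burachik–Iusem–Svaiter enlargement $S^\varepsilon$ of a monotone operator. We show that at interior points it fails only by a universal amount. Let $S,T$ be maximal monotone operators on a Banach space, let $x$ be interior to both domains, and let $E$ be the union of the sets $S^{\varepsilon_1}(x)+T^{\varepsilon_2}(x)$ with $\varepsilon_1+\varepsilon_2=\varepsilon>0$. Then $E\subseteq (S+T)^\varepsilon(x)\subseteq 2E-E$, and the width of $(S+T)^\varepsilon(x)$ in any direction is at most $1+\sqrt2$ times that of $E$. Both estimates are sharp. At interior points they hold with the same constants for any finite sum of compositions with continuous linear operators. The reflected term is needed: in the plane, $(S+T)^\varepsilon(x)$ may lie in none of the sets $S^\eta(x)+T^\eta(x)$. At boundary points the upper inclusion can fail. In reflexive spaces, under the closedness condition of Boţ and Csetnek, we prove a version for all points, in which the enlargements are taken at nearby points and with a slightly larger parameter.

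**Key Words.** monotone operator, enlargement, Fitzpatrick function, partial inf-convolution, sum rule

**AMS subject classification.** 47H05, 46N10, 49J52

## 1 Introduction and motivation

Much of the usefulness of the $\varepsilon$-subdifferential comes from its exact calculus. For proper, convex and lower semicontinuous functions $f,g$ with intersecting domains in a real Banach space $X$, the formula

$$\partial_\varepsilon(f+g)(x)=\bigcup_{\substack{\varepsilon_1,\varepsilon_2\ge0\\ \varepsilon_1+\varepsilon_2=\varepsilon}}\big(\partial_{\varepsilon_1}f(x)+\partial_{\varepsilon_2}g(x)\big)\tag{1}$$

holds for all $x$ and $\varepsilon\ge0$ exactly when $\operatorname{epi}(f^*)+\operatorname{epi}(g^*)$ is weak\* closed (see [7, 11]).

The standard substitute for $\partial_\varepsilon f$ in the case of a monotone operator $S:X\rightrightarrows X^*$ is the enlargement of Burachik, Iusem and Svaiter [6],

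$$S^\varepsilon(x):=\{x^*\in X^*:\langle y^*-x^*,y-x\rangle\ge-\varepsilon\ \text{ whenever } y^*\in S(y)\}.$$

For two operators $S$ and $T$, the right-hand side of (1) becomes

$$E^\varepsilon(x):=\bigcup_{\substack{\varepsilon_1,\varepsilon_2\ge0\\ \varepsilon_1+\varepsilon_2=\varepsilon}}\big(S^{\varepsilon_1}(x)+T^{\varepsilon_2}(x)\big),\tag{2}$$

and $E^\varepsilon(x)\subseteq(S+T)^\varepsilon(x)$ is immediate. The question is how much larger $(S+T)^\varepsilon(x)$ can be.

In terms of Fitzpatrick functions, the easy inclusion corresponds to $\varphi_{S+T}\le\varphi_S\Box_2\varphi_T$, and the question belongs to Fitzpatrick's problem [10] of describing $\varphi_{S+T}$. Equality holds for continuous linear monotone operators [1] and, under a qualification condition, for maximal monotone linear relations [3]. It fails already on the real line [2, Example 4.7]. We know of no general estimate in the opposite direction.

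Boţ and Csetnek [5] proved that a closedness condition is necessary and sufficient for $E^\varepsilon$ to equal a certain enlargement $(S+T)^\varepsilon_h$ of the sum. Their function $h$ is built from the pair $(S,T)$, and it can change when the same operator is split in another way. So their formula leaves open the comparison with $(S+T)^\varepsilon$, which depends on the sum alone.

This paper supplies that comparison. If $S,T$ are maximal monotone, $x$ is interior to both domains and $0<\varepsilon\le\eta$, then

$$(S+T)^\varepsilon(x)\subseteq E^\eta(x)+\sqrt{\varepsilon/\eta}\,\big(E^\eta(x)-E^\eta(x)\big).$$

For $\eta=\varepsilon$, the widths of $(S+T)^\varepsilon(x)$ and $E^\varepsilon(x)$ differ by a factor of at most $1+\sqrt2$ (Theorem 6). No assumption on the Banach space is needed, and both constants are attained (Examples 7 and 8). Example 7 also shows that increasing $\eta$ cannot replace the difference term. At interior points, (1) therefore holds for the symmetrized sets $S^\varepsilon(x)-S^\varepsilon(x)$ up to a factor that is independent of the space, the operators and their number (Corollary 10).

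Section 2 contains an inequality for a single operator and a class of convex functions that is stable under partial inf-convolution. In Section 3 we combine it with the formula of [5]. There we also show that the estimate can fail at boundary points (Example 12), and we prove a substitute in reflexive spaces under the closedness condition (Theorem 13).

## 2 A comparison inequality for enlargements

Throughout, $X$ is a real Banach space with dual $X^*$, regarded as a subspace of $X^{**}$, and $c(x,x^*)=\langle x^*,x\rangle$. We write $\operatorname{co}$, $\operatorname{cl}$ and $\operatorname{int}$ for the convex hull, the norm closure and the interior. The interior of a set $C$ relative to its closed affine hull is $\operatorname{ri}(C)$, its indicator function is $\delta_C$, and $N_C=\partial\delta_C$. We put $[x,y)=\{x+t(y-x):0\le t<1\}$ and $[r]_+=\max\{r,0\}$. For a nonempty set $E\subseteq X^*$ and $d\in X$, the *support function* and the *width* are

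$$\sigma_E(d)=\sup_{e\in E}\langle e,d\rangle,\qquad w_E(d)=\sigma_E(d)+\sigma_E(-d).$$

All operators have nonempty graph. For a monotone operator $S$ with graph $G(S)$, we denote by $X_S$ the closed linear span of $\operatorname{dom}(S)-\operatorname{dom}(S)$. Let $\psi_S$ be the lower semicontinuous convex hull of $c+\delta_{G(S)}$. The *Fitzpatrick function* of $S$ is $\varphi_S(x,x^*)=\psi_S^*(x^*,x)$, and

$$x^*\in S^\varepsilon(x)\iff\varphi_S(x,x^*)\le\varepsilon+\langle x^*,x\rangle$$

(see [9, 10]). A *representative function* of $S$ is a convex and lower semicontinuous function $h\ge c$ that equals $c$ on $G(S)$. The *partial inf-convolution* of two functions on $X\times X^*$ is

$$(k_1\Box_2k_2)(x,x^*)=\inf\{k_1(x,u^*)+k_2(x,v^*):u^*+v^*=x^*\}.$$

We use two results of Rockafellar [12].

* **(R1)** A monotone operator on a Banach space is locally bounded at every interior point of its domain.
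* **(R2)** If $S$ is maximal monotone and $\operatorname{co}\operatorname{dom}(S)$ has nonempty interior, then $\operatorname{int}\operatorname{dom}(S)=\operatorname{int}\operatorname{cl}\operatorname{co}\operatorname{dom}(S)$.

**Definition 1** *Let $R:X\rightrightarrows X^*$. A convex function $k:X\times X^*\to\mathbb R\cup\{+\infty\}$ is **admissible** for $R$ if $k\le c$ on $G(R)$ and*

$$\langle y^*,z\rangle+\langle z^*,y\rangle\le k(y,y^*)+k(z,z^*)\quad\text{for all }(y,y^*),(z,z^*)\in X\times X^*.\tag{3}$$

*For $\eta\ge0$ and $x\in X$ we then put*

$$R^\eta_{k^*}(x)=\{x^*\in X^*:k^*(x^*,x)\le\eta+\langle x^*,x\rangle\}.$$

Lower semicontinuity of $k$ is not required. Taking two equal points in (3) gives $k\ge c$, and taking two points of $G(R)$ shows that $R$ is monotone. Since $k\le c+\delta_{G(R)}$, we have $R^\eta_{k^*}(x)\subseteq R^\eta(x)$.

**Remark 1** *Inequality (3) says that $k^*(x^*,x)\le k(x,x^*)$. It is the property behind the additive enlargements of Svaiter [15, 16]; see also [8]. The notation $R^\eta_{k^*}$ follows [5].*

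**Lemma 1** *Let $S,T:X\rightrightarrows X^*$ be monotone.*

*(i) The function $\psi_S$ is admissible for $S$.*

*(ii) If $k_S$ and $k_T$ are admissible for $S$ and $T$, then $k_S\Box_2k_T$ is admissible for $S+T$.*

**Proof.** (i) By monotonicity, (3) holds for $c+\delta_{G(S)}$. When one of the two points is fixed, the left-hand side of (3) is a continuous linear function of the other. Hence $c+\delta_{G(S)}$ can be replaced by $\psi_S$, first at one point and then at the other.

(ii) The function $k_S\Box_2k_T$ is convex, majorizes $c$, and is at most $c$ on $G(S+T)$. Given $y^*=y_1^*+y_2^*$ and $z^*=z_1^*+z_2^*$, add (3) for $k_S$ at $(y,y_1^*),(z,z_1^*)$ to (3) for $k_T$ at $(y,y_2^*),(z,z_2^*)$. The infimum over all such decompositions gives (3) for $k_S\Box_2k_T$. ■

The next lemma is the central step. It applies (3) to two points of $\operatorname{dom}(k)$ lying over opposite rays from the origin, and so bounds $R$ on the segment between them.

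**Lemma 2** *Let $k$ be admissible for $R$, let $\eta>0$ and $0\le\varepsilon\le\eta$. Take $d\in X$, $u,v>0$ and $p,q\in X^*$ such that*

$$\alpha:=u\big(k(d/u,p)+\eta\big)\quad\text{and}\quad\beta:=v\big(k(-d/v,q)+\eta\big)$$

*are finite. Assume that $td\in\operatorname{dom}(R)$ for $-1/v<t<1/u$. Then, for all $x_1^*,x_2^*\in R^\varepsilon(0)$,*

$$\big[\langle x_1^*,d\rangle-\alpha\big]_+^2+\big[\langle x_2^*,-d\rangle-\beta\big]_+^2\le\frac{\varepsilon}{\eta}\,(\alpha+\beta)^2.$$

**Proof.** Put

$$a=u\,k(d/u,p)=\alpha-\eta u,\qquad b=v\,k(-d/v,q)=\beta-\eta v.$$

Since $k\ge c$, the numbers $P=a-\langle p,d\rangle$ and $Q=b+\langle q,d\rangle$ are nonnegative. Inequality (3) at $(d/u,p)$ and $(-d/v,q)$, multiplied by $uv$, reads

$$v\langle q,d\rangle-u\langle p,d\rangle\le va+ub.$$

In terms of $P$ and $Q$, this gives

$$uP+vQ\le(u+v)(a+b)=(u+v)\big(\alpha+\beta-\eta(u+v)\big)\le\frac{(\alpha+\beta)^2}{4\eta}.\tag{4}$$

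Let $r>0$, define $t\in(0,1/u)$ by $tu/(1-tu)=r$, and choose $s\in R(td)$. We have $k(td,s)\le t\langle s,d\rangle$. So (3) at $(td,s)$ and $(d/u,p)$, multiplied by $u$, yields

$$(1-tu)\langle s,d\rangle\le a-tu\langle p,d\rangle=(1-tu)a+tuP.$$

Thus $\langle s,d\rangle\le a+rP$. From $\langle s-x_1^*,td\rangle\ge-\varepsilon$ and $1/t=u+u/r$ we obtain

$$\langle x_1^*,d\rangle\le a+rP+\varepsilon u+\frac{\varepsilon u}{r}\le\alpha+rP+\frac{\varepsilon u}{r}.$$

The infimum over $r>0$ gives $\langle x_1^*,d\rangle-\alpha\le2\sqrt{\varepsilon uP}$. The same argument with $(-d,v,q)$ in place of $(d,u,p)$ gives $\langle x_2^*,-d\rangle-\beta\le2\sqrt{\varepsilon vQ}$. The sum of the squares of the positive parts is therefore at most $4\varepsilon(uP+vQ)$, and (4) completes the proof. ■

**Theorem 3** *Let $k$ be admissible for $R$, let $x\in X$, and let $X_0$ be a closed linear subspace of $X$. Assume that*

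*(a) $\operatorname{pr}_X(\operatorname{dom}(k))\subseteq x+X_0$, and $\operatorname{dom}(R)$ is a neighbourhood of $x$ in $x+X_0$;*

*(b) $[x,y)\subseteq\operatorname{dom}(R)$ for every $y\in\operatorname{pr}_X(\operatorname{dom}(k))$.*

*Let $\eta>0$ and $0\le\varepsilon\le\eta$. Put $\theta=\sqrt{\varepsilon/\eta}$, $F=R^\varepsilon(x)$ and $E=R^\eta_{k^*}(x)$. Then $\sigma_E$ is finite on $X_0$ and*

$$\big[\sigma_F(d)-\sigma_E(d)\big]_+^2+\big[\sigma_F(-d)-\sigma_E(-d)\big]_+^2\le\theta^2\,w_E(d)^2\quad\text{for all }d\in X_0.\tag{5}$$

*Moreover,*

$$F\subseteq(1+\theta)E-\theta E\tag{6}$$

*and*

$$F-F\subseteq(1+\sqrt2\,\theta)(E-E).\tag{7}$$

**Proof.** The function $(y,p)\mapsto k(x+y,p)-\langle p,x\rangle$ is admissible for $R(x+\cdot)$, and this pair produces the same sets $E$ and $F$ at the origin. We may thus assume that $x=0$. Define

$$\rho(d)=\inf\big\{u\big(k(d/u,p)+\eta\big):u>0,\ p\in X^*\big\},\qquad d\in X_0.$$

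Fix $s_0\in R(0)$. By (3), $k(y,p)\ge\langle s_0,y\rangle$ for all $(y,p)$. Hence $\rho(d)\ge\langle s_0,d\rangle$, and $\rho(0)=0$ because $k(0,s_0)=0$.

Next, apply (a) and (R1) to the monotone operator $y\mapsto\{s|_{X_0}:s\in R(y)\}$ on $X_0$. There are $r,C>0$ such that every $y\in X_0$ with $\|y\|\le r$ has some $s\in R(y)$ with $k(y,s)\le\langle s,y\rangle\le Cr$. Choosing $u=\|d\|/r$ for $d\ne0$, we get $\rho(d)\le(C+\eta/r)\|d\|$. The function $\rho$ is positively homogeneous, and it is subadditive because $k$ is convex. So $\rho$ is a continuous sublinear function on $X_0$.

An element $e\in X^*$ belongs to $E$ if and only if $\langle e,y\rangle\le k(y,p)+\eta$ for all $(y,p)$. By (a), this means that $e|_{X_0}$ belongs to

$$E_0=\{e_0\in X_0^*:e_0\le\rho\}.$$

The set $E_0$ is convex and weak\* compact. By the Hahn–Banach theorem its support function is $\rho$, and each of its elements extends to an element of $E$. In particular, $\sigma_E=\rho$ on $X_0$.

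Let $d\in X_0$ and $x_1^*,x_2^*\in F$. By (b), Lemma 2 applies with $\alpha$ and $\beta$ arbitrarily close to $\rho(d)$ and $\rho(-d)$. Passing to the limit and then taking the suprema over $x_1^*$ and $x_2^*$ proves (5).

Since $w_E(d)\ge0$, inequality (5) implies that for all $d\in X_0$

$$\sigma_F(d)\le(1+\theta)\rho(d)+\theta\rho(-d),\qquad w_F(d)\le(1+\sqrt2\,\theta)\big(\rho(d)+\rho(-d)\big).$$

The right-hand sides are the support functions of the weak\* compact convex sets $(1+\theta)E_0-\theta E_0$ and $(1+\sqrt2\,\theta)(E_0-E_0)$. By separation, (6) and (7) hold after all functionals are restricted to $X_0$. As $E+X_0^\perp=E$, they hold in $X^*$. ■

The following standard facts will be used to verify (a) and (b).

**Lemma 4** *Let $S:X\rightrightarrows X^*$ be maximal monotone.*

*(i) If $S^\gamma(y)\neq\emptyset$ for some $\gamma\ge0$, then $y\in\operatorname{cl}\operatorname{co}\operatorname{dom}(S)$. This applies to every $y\in\operatorname{pr}_X(\operatorname{dom}(k))$ when $k$ is admissible for $S$.*

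*(ii) If $x\in\operatorname{ri}(\operatorname{dom}(S))$ and $y\in\operatorname{cl}\operatorname{co}\operatorname{dom}(S)$, then $[x,y)\subseteq\operatorname{dom}(S)$.*

**Proof.** (i) Let $y^*\in S^\gamma(y)$ and suppose that $y\notin\operatorname{cl}\operatorname{co}\operatorname{dom}(S)$. Choose $\ell\in X^*$ with $\langle\ell,y-z\rangle\ge1$ for all $z\in\operatorname{dom}(S)$. Then $(y,y^*+\gamma\ell)$ is monotonically related to $G(S)$. So $y\in\operatorname{dom}(S)$, a contradiction. If $k(y,y^*)$ is finite, then (3) gives $y^*\in S^\gamma(y)$ with $\gamma=k(y,y^*)-\langle y^*,y\rangle$.

(ii) We may assume that $x=0$. The operator $z\mapsto\{s|_{X_S}:s\in S(z)\}$ is maximal monotone on $X_S$. Indeed, a pair that is monotonically related to it becomes, after a Hahn–Banach extension, monotonically related to $G(S)$. The origin is interior to its domain, so the assertion follows from (R2) in $X_S$. ■

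A representative function $h$ is called *autoconjugate* if $h^*(x^*,x)=h(x,x^*)$ on $X\times X^*$. Every maximal monotone operator has one [16], and $(x,x^*)\mapsto f(x)+f^*(x^*)$ is one for $\partial f$. At relative interior points, the enlargements defined by such functions all have essentially the same size.

**Corollary 5** *Let $R$ be maximal monotone, $h$ an autoconjugate representative function of $R$, $x\in\operatorname{ri}(\operatorname{dom}(R))$ and $\varepsilon>0$. Then $E=\{x^*:h(x,x^*)\le\varepsilon+\langle x^*,x\rangle\}$ satisfies*

$$E\subseteq R^\varepsilon(x)\subseteq2E-E,\qquad R^\varepsilon(x)-R^\varepsilon(x)\subseteq(1+\sqrt2)(E-E).$$

**Proof.** The Young–Fenchel inequality shows that $h$ is admissible for $R$, and $E=R^\varepsilon_{h^*}(x)$. By Lemma 4, Theorem 3 applies with $X_0=X_R$ and $\eta=\varepsilon$. ■

## 3 The enlargement of a sum

Let $S,T:X\rightrightarrows X^*$ be maximal monotone, with $\operatorname{pr}_X(\operatorname{dom}(\psi_S))\cap\operatorname{pr}_X(\operatorname{dom}(\psi_T))\neq\emptyset$. For the representative functions $\psi_S$ and $\psi_T$, the closedness condition of Boţ and Csetnek is the following.

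**(C)** The set $\{(a^*+b^*,u^{**},v^{**},r):\psi_S^*(a^*,u^{**})+\psi_T^*(b^*,v^{**})\le r\}$ and its closure in the product of the weak\* topologies have the same intersection with $X^*\times\{(x,x):x\in X\}\times\mathbb R$.

We need three facts about it. Put $k=\psi_S\Box_2\psi_T$ and let $E^\eta$ be given by (2).

* By [5, Theorem 11], (C) is equivalent to

$$E^\eta(x)=(S+T)^\eta_{k^*}(x)\quad\text{for all }\eta\ge0\text{ and }x\in X.\tag{8}$$

* Formula (8) holds if $\bigcup_{\lambda>0}\lambda\big(\operatorname{pr}_X(\operatorname{dom}(\psi_S))-\operatorname{pr}_X(\operatorname{dom}(\psi_T))\big)$ is a closed linear subspace. This is [5, Corollary 12], which rests on [14, Theorem 4.2].

* If $X$ is reflexive, then (C) implies that $S+T$ is maximal monotone [5, Theorem 10].

Our main result follows.

**Theorem 6** *Let $S,T:X\rightrightarrows X^*$ be maximal monotone and $x\in\operatorname{ri}(\operatorname{dom}(S))\cap\operatorname{ri}(\operatorname{dom}(T))$. Assume that $X_S+X_T$ is closed, which is automatic if one of the domains has nonempty interior or if $X$ is finite dimensional. Let $\eta>0$, $0\le\varepsilon\le\eta$ and $\theta=\sqrt{\varepsilon/\eta}$. Then (5), (6) and (7) hold for*

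$$F=(S+T)^\varepsilon(x),\qquad E=E^\eta(x),\qquad X_0=X_S\cap X_T.$$

*In particular, for every $\varepsilon>0$,*

$$E^\varepsilon(x)\subseteq(S+T)^\varepsilon(x)\subseteq2E^\varepsilon(x)-E^\varepsilon(x)\tag{9}$$

*and*

$$(S+T)^\varepsilon(x)-(S+T)^\varepsilon(x)\subseteq(1+\sqrt2)\big(E^\varepsilon(x)-E^\varepsilon(x)\big).\tag{10}$$

**Proof.** Put $D_S=\operatorname{pr}_X(\operatorname{dom}(\psi_S))$ and define $D_T$ likewise. By Lemma 4(i),

$$\operatorname{dom}(S)\subseteq D_S\subseteq\operatorname{cl}\operatorname{co}\operatorname{dom}(S)\subseteq x+X_S.$$

Thus $D_S$ is a neighbourhood of $x$ in $x+X_S$, and the same holds for $T$. The cone generated by $D_S-D_T$ is therefore the closed subspace $X_S+X_T$, so (8) holds.

By Lemma 1, $k=\psi_S\Box_2\psi_T$ is admissible for $S+T$. We have $\operatorname{pr}_X(\operatorname{dom}(k))=D_S\cap D_T\subseteq x+X_0$, and $\operatorname{dom}(S)\cap\operatorname{dom}(T)$ is a neighbourhood of $x$ in $x+X_0$. This is hypothesis (a) of Theorem 3. Hypothesis (b) follows from Lemma 4(ii), applied to $S$ and to $T$. Theorem 3 and (8) now give the result. ■

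**Remark 2** *Under the hypotheses of Theorem 6 we obtain a lower bound for the Fitzpatrick function of the sum, which complements $\varphi_{S+T}\le\varphi_S\Box_2\varphi_T$. Let $x^*\in X^*$, $\eta>0$, $E=E^\eta(x)$, and let $d\in X_0$ satisfy $w_E(d)>0$. Then*

$$\varphi_{S+T}(x,x^*)-\langle x^*,x\rangle\ \ge\ \eta\,\min\left\{1,\ \frac{[\langle x^*,d\rangle-\sigma_E(d)]_+^2}{w_E(d)^2}\right\}.$$

*Indeed, the left-hand side is nonnegative because $x\in\operatorname{dom}(S+T)$. If it is at most $\eta$, take it as $\varepsilon$ in (5).*

The first example shows that the reflected term in (6) is necessary and that its coefficient is optimal.

**Example 7** Let $X=\mathbb R^2$ and $M>0$. Put

$$S(y)=(y_1-2|y_2|,\ y_2),\qquad T=\partial g\ \text{ with }\ g(y)=M|y_2|.$$

We have $\langle S(y)-S(z),y-z\rangle\ge(|y_1-z_1|-|y_2-z_2|)^2$. So $S$ is monotone and, being continuous, maximal. Both operators have domain $\mathbb R^2$.

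With $r=y_1-|y_2|$ one has $\langle S(y),y\rangle=r^2$. Hence, for $\xi\in\mathbb R^2$,

$$\langle\xi-S(y),y\rangle=(\xi_1r-r^2)+\xi_1|y_2|+\xi_2y_2.$$

The variables $r$ and $y_2$ are independent, and $\langle s,y\rangle=M|y_2|$ for $s\in T(y)$. It follows that

$$S^\eta(0)=\{\xi:-2\sqrt\eta\le\xi_1\le-|\xi_2|\},\qquad T^\eta(0)=\{0\}\times[-M,M],$$

$$(S+T)^\varepsilon(0)=\{\xi:|\xi_1|\le2\sqrt\varepsilon,\ \xi_1+|\xi_2|\le M\}.$$

The first coordinates of the points of $E^\eta(0)=S^\eta(0)+T^\eta(0)$ fill the interval $[-2\sqrt\eta,0]$. For every $\varepsilon>0$, the set $(S+T)^\varepsilon(0)$ contains points with positive first coordinate. It is thus contained in no set $\lambda E^\eta(0)$ with $\lambda,\eta>0$.

Now let $0<\varepsilon\le\eta$ and $M\ge2\sqrt\varepsilon$. Then $(2\sqrt\varepsilon,0)\in(S+T)^\varepsilon(0)$. For $\theta\ge0$, the largest first coordinate in $(1+\theta)E^\eta(0)-\theta E^\eta(0)$ is $2\theta\sqrt\eta$. So (6) fails whenever $\theta<\sqrt{\varepsilon/\eta}$.

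The second example shows that equality in (5) can occur with the two terms on the left in any positive ratio. In particular, the constant in (10) is optimal.

**Example 8** Let $X=\mathbb R^3$, $\varepsilon=\eta=1$, and let $P,Q>0$ satisfy $P+Q=4$. Define a maximal monotone operator $\Sigma$ on $\mathbb R$, with domain $(-1,1)$, by $\Sigma(0)=[-1,1]$ and

$$\Sigma(t)=1+\frac{Pt}{1-t},\qquad\Sigma(-t)=-1-\frac{Qt}{1-t}\qquad(0<t<1).$$

Consider the pairs $\big((t,0,0),(s,0,0)\big)$ with $s\in\Sigma(t)$, together with

$$z_\pm=\big((1,\pm1,0),(1-P,\pm P,0)\big),\qquad z'_\pm=\big((-1,0,\pm1),(Q-1,0,\pm Q)\big).$$

These pairs form a monotone set. Indeed, $c(z_+-z_-)=4P$ and $c(z'_+-z'_-)=4Q$. For every choice of signs,

$$c(z_\pm-z'_\pm)=2(2-P-Q)+P+Q=0.$$

On the difference of $z_\pm$ and a pair of the first kind, $c$ equals $(1-t)(1-s)+Pt$. This is $0$ for $t>0$, nonnegative for $t=0$, and at least $2(1+|t|)-4|t|\ge0$ for $t<0$. The computation for $z'_\pm$ is symmetric.

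Let $S$ be a maximal monotone extension of this set, and let $T=N_L$ with $L=\mathbb R\times\{0\}^2$. The origin is interior to the tetrahedron with vertices $(1,\pm1,0)$ and $(-1,0,\pm1)$. By (R2), $0\in\operatorname{int}\operatorname{dom}(S)$, so Theorem 6 applies at $x=0$.

The monotone operator $S+T$ extends the maximal monotone operator $(t,0,0)\mapsto\Sigma(t)\times\mathbb R^2$, and hence equals it. Since $\inf_{0<t<1}(\Sigma(t)+1/t)=2+2\sqrt P$, and similarly on the negative side,

$$(S+T)^1(0)=\big[-2-2\sqrt Q,\ 2+2\sqrt P\big]\times\mathbb R^2.$$

We have $c(z_\pm)=c(z'_\pm)=1$. So every $\xi\in S^1(0)$ satisfies $\xi_1\pm\xi_2\le2$ and $-\xi_1\pm\xi_3\le2$, whence $|\xi_1|\le2$. Also $T^\gamma(0)=L^\perp$ for all $\gamma\ge0$. For $E=E^1(0)$ and $d=(1,0,0)$ this gives $\sigma_E(\pm d)\le2$.

The left-hand side of (5) is therefore at least $4P+4Q=16$, and the right-hand side is at most $16$. Hence $\sigma_E(\pm d)=2$ and (5) is an equality. For $P=Q=2$ the two widths are $4+4\sqrt2$ and $4$, so the factor $1+\sqrt2$ is attained.

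Iterating Theorem 6 would give constants that grow with the number of summands. A single application of Theorem 3 avoids this loss.

**Theorem 9** *For $i=1,\dots,m$, let $Y_i$ be a Banach space, $S_i:Y_i\rightrightarrows Y_i^*$ a maximal monotone operator and $A_i:X\to Y_i$ a continuous linear operator. Put $R=\sum_iA_i^*S_iA_i$, and let $x\in X$ satisfy $A_ix\in\operatorname{int}\operatorname{dom}(S_i)$ for all $i$. Let $\eta>0$, $0\le\varepsilon\le\eta$ and $\theta=\sqrt{\varepsilon/\eta}$. Then (5), (6) and (7) hold with $X_0=X$,*

$$F=R^\varepsilon(x)\quad\text{and}\quad E=\bigcup_{\substack{\eta_i\ge0\\ \eta_1+\dots+\eta_m=\eta}}\ \sum_{i=1}^mA_i^*S_i^{\eta_i}(A_ix).$$

*Moreover, $E\subseteq R^\eta(x)$.*

**Proof.** Define

$$k(y,p)=\inf\Big\{\sum_i\psi_{S_i}(A_iy,p_i):\sum_iA_i^*p_i=p\Big\}.$$

Adding the inequalities (3) for the functions $\psi_{S_i}$, as in Lemma 1, shows that $k$ is admissible for $R$. Hypothesis (a) of Theorem 3 holds with $X_0=X$, and (b) follows from Lemma 4 applied to each $S_i$. It remains to prove that $R^\eta_{k^*}(x)=E$.

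For $z\in Y_i$ put

$$\kappa_i(z)=\inf_{p_i\in Y_i^*}\big\{\psi_{S_i}(A_ix+z,p_i)-\langle p_i,A_ix\rangle\big\}.$$

This function is convex. By (3) it is minorized by every element of $S_i(A_ix)$, and $\kappa_i(0)=0$. By (R1) it is bounded above near $0$, so it is continuous at $0$. Its conjugate is

$$\kappa_i^*(y_i^*)=\varphi_{S_i}(A_ix,y_i^*)-\langle y_i^*,A_ix\rangle\ge0.$$

The conjugation formula for a composition under a continuity assumption [18, Theorem 2.8.3] gives

$$k^*(x^*,x)-\langle x^*,x\rangle=\Big(\sum_i\kappa_i\circ A_i\Big)^*(x^*)=\min\Big\{\sum_i\kappa_i^*(y_i^*):\sum_iA_i^*y_i^*=x^*\Big\},$$

where $\min\emptyset=+\infty$. This number is at most $\eta$ exactly when $x^*\in E$. ■

For a monotone operator $S$ write $W_S^\varepsilon(x)=S^\varepsilon(x)-S^\varepsilon(x)$. At interior points these sets obey (1) up to a universal factor, with the same construction on both sides of the formula. We do not claim that this factor is optimal.

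**Corollary 10** *Let $S_i$, $A_i$, $R$ and $x$ be as in Theorem 9, let $\varepsilon>0$, and put*

$$\mathcal W=\bigcup_{\substack{\varepsilon_i\ge0\\ \varepsilon_1+\dots+\varepsilon_m=\varepsilon}}\ \sum_{i=1}^mA_i^*W_{S_i}^{\varepsilon_i}(A_ix).$$

*Then $\mathcal W\subseteq W_R^\varepsilon(x)\subseteq(2+2\sqrt2)\,\mathcal W$.*

**Proof.** Take $\eta=\varepsilon$ in Theorem 9. Clearly $\mathcal W\subseteq E-E\subseteq W_R^\varepsilon(x)$. By (7) it suffices to show that $E-E\subseteq2\mathcal W$.

Let $e=\sum_iA_i^*a_i$ and $e'=\sum_iA_i^*b_i$, where $a_i\in S_i^{\eta_i}(A_ix)$, $b_i\in S_i^{\eta_i'}(A_ix)$ and $\sum_i\eta_i=\sum_i\eta_i'=\varepsilon$. Choose $s_i\in S_i(A_ix)$ and put $\varepsilon_i=(\eta_i+\eta_i')/2$. Both $(a_i+s_i)/2$ and $(b_i+s_i)/2$ belong to $S_i^{\varepsilon_i}(A_ix)$. Hence $(e-e')/2\in\mathcal W$. ■

The support function of $\partial_\varepsilon f(x)$ at $d$ equals $\inf_{t>0}(f(x+td)-f(x)+\varepsilon)/t$ for $\varepsilon>0$, so it can be computed on a line (see [11]). Theorem 9 gives a counterpart for widths.

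**Corollary 11** *Let $S$ be maximal monotone, $x\in\operatorname{int}\operatorname{dom}(S)$ and $\varepsilon>0$. For $d\in X$ put*

$$S'_\varepsilon(x;d)=\inf\{\langle s,d\rangle+\varepsilon/t:\ t>0,\ s\in S(x+td)\}.$$

*Then*

$$w_{S^\varepsilon(x)}(d)\le S'_\varepsilon(x;d)+S'_\varepsilon(x;-d)\le(1+\sqrt2)\,w_{S^\varepsilon(x)}(d).$$

**Proof.** Apply Theorem 9 at $0\in\mathbb R$, with $m=1$, $\eta=\varepsilon$, $A_1t=td$ and $S_1=S(x+\cdot)$. Then $F$ is the interval $[-S'_\varepsilon(x;-d),S'_\varepsilon(x;d)]$, and $E=\{\langle e,d\rangle:e\in S^\varepsilon(x)\}$. The two inequalities follow from $E\subseteq F$ and (7). ■

We turn to boundary points. Condition (C) alone does not give the conclusion of Theorem 6 there.

**Example 12** Let $X=\mathbb R^3$, $L=\mathbb R^2\times\{0\}$, and let $f(y_1,y_2)=\frac12y_1^2+\delta_{[0,\infty)}(y_2)$. Consider the pairs $z=\big((y,0),(y^*,0)\big)$ with $y^*\in\partial f(y)$, together with all nonnegative multiples of

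$$z_n^\pm=\Big(\big((-1)^n,\ 6^{-n},\ \pm1\big),\ \big(-(-1)^n,\ -6^n,\ \pm2\big)\Big),\qquad n\in\mathbb N.$$

Write $B(\cdot,\cdot)$ for the symmetric bilinear form on the left-hand side of (3), so that $c(z-z')=c(z)+c(z')-B(z,z')$. We have $c(z_n^\pm)=0$ and, for every choice of signs,

$$B(z_n^\pm,z_j^\pm)\le-2(-1)^{n+j}-6^{n-j}-6^{j-n}+4\le0.$$

A pair $z$ of the first kind has $y_2\ge0$ and $y^*=(y_1,-\nu)$ with $\nu\ge0$ and $\nu y_2=0$. Thus $c(z)\ge0$ and $B(z,z_n^\pm)=-6^{-n}\nu-6^ny_2\le0$. So the whole set is monotone.

Let $S$ be a maximal monotone extension of it and let $T=N_L$. Then $0\in\operatorname{dom}(S)\cap\operatorname{dom}(T)$ and $\operatorname{dom}(S)-\operatorname{dom}(T)=\mathbb R^3$, so (C) holds. As in Example 8, $S+T$ is the operator $(y,0)\mapsto\partial f(y)\times\mathbb R$. Therefore $(2\sqrt\varepsilon,0,0)\in(S+T)^\varepsilon(0)$.

Testing $\xi\in S^\eta(0)$ on the rays gives $(-1)^n\xi_1+6^{-n}\xi_2\pm\xi_3\le0$ for all $n$, which forces $\xi_1=0$. All the sets $E^\eta(0)$ thus lie in the plane $\{\xi_1=0\}$, and for $\varepsilon>0$ this plane does not contain $(S+T)^\varepsilon(0)$.

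In reflexive spaces, (6) is recovered at every point if the base point may move by an arbitrarily small amount.

**Theorem 13** *Let $X$ be reflexive, and let $S,T:X\rightrightarrows X^*$ be maximal monotone operators that satisfy $\operatorname{pr}_X(\operatorname{dom}(\psi_S))\cap\operatorname{pr}_X(\operatorname{dom}(\psi_T))\neq\emptyset$ and (C). Let $0<\theta\le1$ and $0\le\varepsilon<\theta^2\eta$. Then for every $x\in X$ and every $x^*\in(S+T)^\varepsilon(x)$ there are sequences $x_n\to x$ and $x_n'\to x$, in norm, and elements $e_n\in E^\eta(x_n)$, $e_n'\in E^\eta(x_n')$ such that*

$$x^*=(1+\theta)e_n-\theta e_n'\quad\text{for all }n.$$

**Proof.** The operator $R=S+T$ is maximal monotone, $k=\psi_S\Box_2\psi_T$ is admissible for it, and (8) holds. We apply Theorem 3 to a Yosida regularization of $R$.

Let $J=\partial(\frac12\|\cdot\|^2)$. For $\lambda>0$ put

$$j_\lambda(z,p)=\frac{\|z\|^2}{2\lambda}+\frac{\lambda\|p\|^2}{2},\qquad k_\lambda(y,p)=\inf_{z\in X}\big\{k(y-z,p)+j_\lambda(z,p)\big\}.$$

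Define $R_\lambda$ by letting $p\in R_\lambda(y)$ if $p\in R(y-z)$ and $\lambda p\in J(z)$ for some $z\in X$. In that case $\|z\|=\lambda\|p\|$ and $j_\lambda(z,p)=\langle p,z\rangle=\lambda\|p\|^2$. So $k_\lambda\le c$ on $G(R_\lambda)$. Both $k$ and $j_\lambda$ satisfy (3), and adding these two inequalities gives (3) for the convex function $k_\lambda\ge c$. Thus $k_\lambda$ is admissible for $R_\lambda$.

Rockafellar's surjectivity theorem says that the sum of $J$ and a maximal monotone operator on a reflexive space is onto (see [13, Section 29]). Applied to $\lambda R(y+\cdot)$ for each $y$, it gives $\operatorname{dom}(R_\lambda)=X$. Hence (a) and (b) of Theorem 3 hold at $x$ with $X_0=X$.

If $p\in R_\lambda(y)$, with $z$ as above, then

$$\langle p-x^*,y-x\rangle=\langle p-x^*,y-z-x\rangle+\langle p-x^*,z\rangle\ge-\varepsilon+\lambda\|p\|^2-\lambda\|x^*\|\|p\|\ge-\varepsilon-\frac\lambda4\|x^*\|^2.$$

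For all small $\lambda$ we therefore have $x^*\in(R_\lambda)^{\theta^2\eta}(x)$. By (6),

$$x^*=(1+\theta)e_\lambda-\theta e'_\lambda\quad\text{with }e_\lambda,e'_\lambda\in(R_\lambda)^\eta_{k_\lambda^*}(x).$$

Fenchel's duality theorem, applied to $k$ and the continuous function $(y,p)\mapsto\frac\lambda2\|p\|^2$, yields

$$k_\lambda^*(e,x)=\min_{x'\in X}\big\{k^*(e,x')+j_\lambda(x-x',e)\big\}\quad\text{for all }e\in X^*.$$

So there is $x_\lambda\in X$ with

$$k^*(e_\lambda,x_\lambda)+j_\lambda(x-x_\lambda,e_\lambda)\le\eta+\langle e_\lambda,x\rangle.\tag{11}$$

Since $j_\lambda(x-x_\lambda,e_\lambda)\ge\langle e_\lambda,x-x_\lambda\rangle$, it follows from (11) and (8) that $e_\lambda\in E^\eta(x_\lambda)$.

It remains to show that $x_\lambda\to x$. Fix $(y,p)\in\operatorname{dom}(k)$. We insert

$$k^*(e_\lambda,x_\lambda)\ge\langle e_\lambda,y\rangle+\langle p,x_\lambda\rangle-k(y,p)$$

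into (11) and use $\langle e_\lambda,x-y\rangle\le j_\lambda(x-y,e_\lambda)$. This gives

$$\|x-x_\lambda\|^2\le\|x-y\|^2+2\lambda\big(\eta+k(y,p)-\langle p,x\rangle+\|p\|\,\|x-x_\lambda\|\big).$$

Hence $\limsup_{\lambda\downarrow0}\|x-x_\lambda\|\le\|x-y\|$. The set $\operatorname{pr}_X(\operatorname{dom}(k))$ contains $\operatorname{co}\operatorname{dom}(R)$, and by Lemma 4(i) the point $x$ lies in the closure of the latter set. So $x_\lambda\to x$.

The same argument gives points $x'_\lambda\to x$ with $e'_\lambda\in E^\eta(x'_\lambda)$. Taking a sequence of sufficiently small $\lambda_n\downarrow0$ finishes the proof. ■

**Remark 3** *(a) In Theorems 6 and 13 one may replace $\psi_S$ and $\psi_T$ by any representative functions $h_S,h_T$ that satisfy (3), for instance autoconjugate ones. Condition (C) is then stated for $h_S,h_T$, and (2) is formed with $S^{\varepsilon_1}_{h_S^*}$ and $T^{\varepsilon_2}_{h_T^*}$. The proofs are unchanged, because the results quoted from [5] hold for all representative functions.*

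*(b) The proofs of Theorems 6 and 9 do not use maximality of the sum, while the proof of Theorem 13 does. In nonreflexive spaces a sum can fail to be maximal even under Rockafellar's interiority condition (see [4, 17]). We make no claim about boundary points in that setting.*
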